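\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\bC}{\mathbf C}
\newcommand{\bW}{\mathbf W}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\NL}{NL}

\title{\bf Best Subset Selection in Single Index Models without the Linearity Condition: Optimal Algorithms and a Statistical--Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
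Scalable methods for best-subset selection in single index models usually rely on the linearity condition, which real predictors satisfy only approximately. We determine the cost of violating it, for unknown monotone Lipschitz links and unknown predictor distributions. Suppose there are $n$ observations and $s$ relevant predictors, and the condition fails by an amount $\epsilon\in[0,1]$. Up to logarithmic factors, the smallest signal that permits exact recovery of the best subset is $n^{-1/2}+\min\{\epsilon\sqrt{s/n},\,s/n\}$. A polynomial-time algorithm attains $n^{-1/2}+\epsilon\sqrt{s/n}$. Under a standard lattice hardness assumption, no polynomial-time algorithm improves on this by any power of $n$. Thus, for coefficients of comparable size and any fixed $\epsilon>0$, about $s^{3/2}$ observations are necessary and sufficient for recovery, and about $s^2$ for recovery in polynomial time. Under exact linearity about $s$ suffice. The gap already occurs with nearly Gaussian, nearly uncorrelated predictors and only two candidate subsets.
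\end{abstract}

\section{Introduction}

A single index model (SIM) lets a response $Y\in\R$ depend on predictors $X\in\R^p$ through one linear combination:
\begin{equation}\label{eq:model}
Y=g(b^\top X,e).
\end{equation}
Here $g$ is unknown, the error $e$ is independent of $X$, and the index $b$ is a unit vector with at most $s$ nonzero entries. Best-subset selection asks for $\A^\star=\supp(b)$. Its difficulty is measured by how large the minimum signal $\mu=\min_{j\in\A^\star}|b_j|$ must be.

Most methods with selection guarantees avoid estimating $g$. Li and Duan (1989) showed that a linear fit finds the direction of $b$ when $\E(X\mid b^\top X)$ is linear in $b^\top X$. Wang and Zhu (2015) and Rejchel and Bogdan (2020) used this \emph{linearity condition} to study the LASSO applied to the ranks of the response. For Gaussian predictors and coefficients of comparable size, Neykov et al.\ (2016) obtained recovery from order $s\log p$ observations. Tang et al.\ (2023) combined ranks with the splicing technique of Zhu et al.\ (2020). Their algorithm, RankABESS, runs in polynomial time, and its guarantee asks for $s^2\log p=o(n)$ and $\mu\gtrsim(\log p/n)^{1/4}$. They justify the linearity condition by its approximate validity in high dimensions (Hall and Li, 1993), and they leave its relaxation as an open problem.

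Less is known without the condition. Radchenko (2015) and Han et al.\ (2017) study estimators defined by nonconvex criteria. Isotonic iterations (Kakade et al., 2011) are provably fast, and Dai et al.\ (2022) obtained from them an index error of order $\sqrt s\,n^{-1/3}$, up to logarithms. These results do not say how accurately linearity must hold, or whether any algorithm can dispense with it at no cost.

We answer both questions for monotone Lipschitz links. Let $\epsilon\in[0,1]$ measure the violation, so that $\epsilon=0$ means elliptical predictors and $\epsilon=1$ means no linearity restriction. The signal required by arbitrary procedures and by polynomial-time procedures is, respectively,
\begin{equation}\label{eq:main}
\mu_{\rm stat}\approx\frac1{\sqrt n}+\min\Big\{\epsilon\sqrt{\frac sn},\ \frac sn\Big\},
\qquad
\mu_{\rm poly}\approx\frac1{\sqrt n}+\epsilon\sqrt{\frac sn}.
\end{equation}
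The first formula is unconditional and holds up to logarithms. So does the upper bound in the second. The lower bound in the second holds for $p\le n^{O(1)}$, up to an arbitrarily small power of $n$, if the continuous learning with errors (CLWE) problem of Bruna et al.\ (2021) is hard. In particular, when $s^2\log p=O(n)$ and $p\ge n$, dropping linearity costs nothing statistically, but it multiplies the signal needed in polynomial time by about $\sqrt s$.

This barrier differs from earlier ones. The lower bounds of Zhang et al.\ (2014) and Gao and Aragam (2025) for linear regression use ill-conditioned designs. Those of Song et al.\ (2021), who also use CLWE, and of Damian et al.\ (2024) use Gaussian SIMs with nonmonotone links, in which even rough estimation of $b$ is hard. In our instances the design is well conditioned, the link has slope between $1/2$ and $3/2$, and $b$ is easy to estimate at the parametric rate. The hard task is to decide whether one named coefficient is zero.

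Section~\ref{sec:set} describes the setting, Section~\ref{sec:method} the algorithms, and Section~\ref{sec:theory} the results. Section~\ref{sec:disc} concludes. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Notation and Settings}\label{sec:set}

\subsection{Notations}

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, and $2\le s\le p$. Put
\[
\Sigma=\E XX^\top,\qquad L=\log(np),\qquad w=\sqrt{L/n},\qquad \sigma=\sqrt{sL/n}.
\]
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random variable, $\|\cdot\|_{L^q}$ is the usual norm and $\|V\|_{\psi_q}=\inf\{t>0:\E e^{|V/t|^q}\le2\}$. The vector $X_{-j}$ is $X$ without its $j$th entry. The operator $H_{\bar s}$ keeps the $\bar s$ largest entries of a vector in absolute value and sets the others to zero. The standard normal density is $\phi$. Positive constants $c,C$ depend only on the constant $K$ of Section~\ref{sec:theory} and may change from line to line.

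\subsection{Identification and Approximate Linearity}

Let $\widetilde Y$ be an independent copy of $Y$, and define
\[
Z=\sign(Y-\widetilde Y),\qquad m(t)=\E\sign\{g(t,e)-\widetilde Y\}.
\]
Then $|Z|\le1$ and $\E(Z\mid X)=m(b^\top X)$, whatever the tails of $e$. Rank-based least squares estimates a multiple of $\Sigma^{-1}\E(XZ)$, which is parallel to $b$ under linearity.

For centered $X$, define the \emph{nonlinearity} $\NL(X)$ as the smallest $\epsilon$ such that
\begin{equation}\label{eq:NL}
\min_{t,t'\in\R}\big\|\E(v^\top X\mid a^\top X,a'^\top X)-t\,a^\top X-t'a'^\top X\big\|_{L^2}\le\epsilon\|v^\top X\|_{L^2}
\end{equation}
for all $a,a',v\in\R^p$. Always $\NL(X)\le1$. For invertible $\Sigma$, $\NL(X)=0$ exactly when $X$ is elliptical (Eaton, 1986).

A small violation already biases rank regression. Let $Y=X_1+e$ with $e\sim N(0,1)$, and let $X$ have density $\{1+(\epsilon/3)\chi(x_1)\sign(x_2)\}\prod_j\phi(x_j)$. Since $m$ is odd and nonlinear, there is an odd $\chi$ with $|\chi|\le1$, $\E X_1\chi(X_1)=0$ and $\E m(X_1)\chi(X_1)\ne0$. Then $\Sigma=I$, but the irrelevant predictor $X_2$ has a population coefficient of order $\epsilon$. The relevant predictor is Gaussian here, so linearity among the relevant predictors alone, as in Condition (A2) of Tang et al.\ (2023), does not remove this bias.

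\section{Methodology}\label{sec:method}

Set $z_i=\sign(y_i-y_{i+\lfloor n/2\rfloor})$ for $i\le n/2$. The pairs $(x_i,z_i)$ are independent copies of $(X,Z)$. A \emph{batch} is a set of pairs not used before. The constants $\tau,\varrho,C_0,C_1,C_\star,c_1,c_2$ below depend only on $K$ and are fixed in Appendix~\ref{app:upper}.

We reduce the bias by comparing observations with nearly equal fitted index, as in differencing estimators (Yatchew, 1997). Let $a$ be a unit vector or zero. Divide a batch of size $3N$ into $N$ cases and $2N$ controls. Cut $[-4K\sqrt L,4K\sqrt L]$ into $\lceil8K\sqrt N\rceil$ equal cells, and count the two remaining half-lines as cells too. Assign pair $i$ to the cell containing $a^\top x_i$. In each cell, match the $l$th case with the $l$th control, in order of appearance. The \emph{matched score} is
\[
\widehat G_N(a)=\frac1N\sum_{\text{matched cases }i}x_i\,(z_i-z_{\text{control of }i}).
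\]
Algorithm~\ref{alg:pilot} uses this score in iterative hard thresholding with enlarged sparsity (Jain et al., 2014; Dai et al., 2022).

\begin{algorithm}[ht]
\caption{Pilot estimator}\label{alg:pilot}
\begin{algorithmic}[1]
\STATE Set $a_0=0$, $\bar s=\lceil C_1s\rceil$ and $N_t=\lceil C_0sL\varrho^{-t}\rceil$.
\FOR{$t=0,1,\dots$, as long as $3(N_0+\dots+N_t)\le n/4$}
\STATE With a new batch, let $a_{t+1}$ be $H_{\bar s}\{a_t+\tau\widehat G_{N_t}(a_t)\}$ rescaled to unit length.
\ENDFOR
\ENSURE The last iterate $\widehat a$.
\end{algorithmic}
\end{algorithm}

To select variables we use a local search of splicing type, in the forward--backward form of Zhang (2011). Given a vector $q$, a matrix $\bC$, a set $\A_0$ and a threshold $\lambda$, put
\[
l(\A)=\min\{\theta^\top\bC\theta-2q^\top\theta:\ \supp(\theta)\subseteq\A\}.
\]
Start at $\A=\A_0$. A move either adds a variable that lowers $l$ by more than $2\lambda^2$, or deletes a variable outside $\A_0$ whose removal raises $l$ by less than $\lambda^2$. Stop when no move is available, or after $3s$ moves. Call the minimizer for the final set $\mathrm{Splice}(q,\bC,\A_0,\lambda)$. Algorithm~\ref{alg:poly} applies this search to the matched score. Its inner loop removes the bias caused by estimating $\Sigma$.

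\begin{algorithm}[ht]
\caption{Matched subset selection}\label{alg:poly}
\begin{algorithmic}[1]
\STATE Compute $\widehat a$. Set $N=\lfloor n/20\rfloor$, $T=\lceil\log_2n\rceil$ and $\lambda=c_1\mu$.
\STATE Compute sample second-moment matrices $\bC$ from a batch of size $N$, and $\bC_1,\dots,\bC_T$ from batches of size $\lfloor N/T\rfloor$. Reserve one batch of size $3N$ for all scores.
\STATE Select every $j$ with $|\widehat a_j|>C_\star\sigma$.
\FOR{each remaining $j$}
\STATE Let $a$ be $\widehat a$ with entry $j$ set to zero, rescaled to unit length. Set $\widehat\theta_0=0$.
\STATE For $t=1,\dots,T$, let $\widehat\theta_t=\mathrm{Splice}\big(\widehat G_N(a)+(\bC-\bC_t)\widehat\theta_{t-1},\,\bC,\,\supp(a),\,\lambda\big)$.
\STATE Select $j$ if entry $j$ of $\widehat\theta_T$ is nonzero.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bal} ignores computational cost. It looks for weights that cancel every plausible regression function not involving $X_j$, in the spirit of minimax balancing weights (Hirshberg and Wager, 2021). The link class $\mathcal U$ is defined in Condition (C3). If a step of any algorithm is undefined, the output is arbitrary.

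\begin{algorithm}[ht]
\caption{Balanced subset selection}\label{alg:bal}
\begin{algorithmic}[1]
\STATE Compute $\widehat a$. Take a batch of size $N=\lfloor n/20\rfloor$ and set $\lambda=c_2\mu$. Let $\mathcal B$ be the set of $s$-sparse unit vectors within distance $C_\star\sigma$ of $\widehat a$.
\FOR{$j=1,\dots,p$}
\STATE Find the $\omega\in\R^N$ of least norm such that, for all $u\in\mathcal U$ and $\beta\in\mathcal B$,
\[
\Big|\frac1N\sum_i\omega_iu(\beta^\top x_i)\Big|\le\lambda\ \text{ if }\beta_j=0,\qquad
\frac{\sign(\beta_j)}N\sum_i\omega_iu(\beta^\top x_i)\ge3\lambda\ \text{ if }|\beta_j|\ge\mu.
\]
\STATE Select $j$ if $|N^{-1}\sum_i\omega_iz_i|>2\lambda$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

Fix any $K$ larger than a suitable absolute constant. Let $\cM=\cM(s,\mu,\epsilon)$ be the set of models \eqref{eq:model} that satisfy the following conditions.

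\begin{enumerate}[label=(C\arabic*)]
\item $\E X=0$, and $\|v^\top X\|_{\psi_2}\le K$ for every unit vector $v$.

\item $\E\Var(X_j\mid X_{-j})\ge1/K$ for every $j$, and $\E\Var(v^\top X\mid a^\top X)\ge1/K$ for all orthonormal $a,v$.

This is a nonlinear version of a lower eigenvalue bound, and it follows from that bound for Gaussian predictors. With (C1) it gives $K^{-1}I\preceq\Sigma\preceq K^2I$. The condition number need not be close to one.

\item $m\in\mathcal U$, the set of functions $u:\R\to[-1,1]$ such that
\[
K^{-1}e^{-KR^2}(t'-t)\le u(t')-u(t)\le K(t'-t)\quad\text{whenever }-R\le t<t'\le R.
\]
The condition is invariant under strictly increasing transformations of $Y$ and involves no moments of $e$. It covers, for example, logistic regression and linear regression with Gaussian or Cauchy errors.

\item $\NL(X)\le\epsilon$.

\item $|\A^\star|\le s$, and $|b_j|\ge\mu$ for all $j\in\A^\star$.
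\end{enumerate}

We write $\widehat\A$ for the selected set and begin with the two upper bounds.

\begin{theorem}\label{thm:poly}
If $n\ge CsL^2$ and
\[
\mu\ge C(1+\epsilon\sqrt s)\sqrt{L/n},
\]
then Algorithm~\ref{alg:poly} satisfies $\P(\widehat\A=\A^\star)\ge1-C(np)^{-5}$ for every model in $\cM$. Its running time is polynomial in $n$ and $p$.
\end{theorem}

A violation of order $s^{-1/2}$ is therefore harmless. The next theorem shows that, with unlimited computation, much larger violations can be tolerated.

\begin{theorem}\label{thm:bal}
If $n\ge CsL$ and
\[
\mu\ge C\big(\sqrt{L/n}+sL/n\big),
\]
then Algorithm~\ref{alg:bal} satisfies $\P(\widehat\A=\A^\star)\ge1-C(np)^{-5}$ for every model in $\cM$, whatever the value of $\epsilon$.
\end{theorem}

\begin{remark}
A signal of order $\sqrt{\log p/n}$ is needed even in Gaussian linear regression (Wainwright, 2009). To see this in $\cM$, apply Fano's inequality to the $p-1$ indices with $b_1=\sqrt{1-\mu^2}$ and one other entry equal to $\mu$. Their pairwise Kullback--Leibler divergences are $n\mu^2$. Hence Theorem~\ref{thm:bal} is sharp up to a constant when $p\ge n$ and $s^2\log p=O(n)$.
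\end{remark}

For the lower bounds, let $p,s,\mu,\epsilon$ depend on $n\to\infty$, with
\begin{equation}\label{eq:range}
s\log s\le n,\qquad n^{-1/2}\le\mu\le1/(2\sqrt s).
\end{equation}
The upper limit on $\mu$ loses only a constant, since a unit vector has at most $\mu^{-2}$ entries of size $\mu$.

\begin{theorem}\label{thm:info}
Assume \eqref{eq:range} and $\mu\log n=o(\min\{\epsilon\sqrt{s/n},\,s/n\})$. Then every procedure satisfies
\[
\limsup_{n\to\infty}\ \inf_{\cM}\P(\widehat\A=\A^\star)\le1/2.
\]
\end{theorem}

The computational lower bound uses the following problem. In CLWE with dimension $k$ and noise $k^{-A}$, a hidden vector $\zeta$ is drawn uniformly from the sphere of radius $k$ in $\R^k$. One receives independent pairs $(W_i^\circ,\varphi_i)$ with $W_i^\circ\sim N(0,I_k)$ and must decide between two cases:
\[
\varphi_i=\zeta^\top W_i^\circ+N(0,k^{-2A})\pmod{2\pi},
\qquad\text{or}\qquad
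\varphi_i\text{ is uniform and independent of }W_i^\circ.
\]
The advantage of a test is the difference between its acceptance probabilities in the two cases.

\begin{enumerate}[label=(H)]
\item For every fixed $A>0$, no randomized algorithm running in time polynomial in $k$ has advantage at least $1/4$ for all large $k$.
\end{enumerate}

Bruna et al.\ (2021) proved that an efficient algorithm for CLWE, with frequency at least $2\sqrt k$ and a polynomially bounded ratio of frequency to noise, gives an efficient quantum algorithm for approximating worst-case shortest vector problems within polynomial factors. In their normalization our frequency is $k/\sqrt{2\pi}$, so a failure of (H) would give such an algorithm. Gupte et al.\ (2022) gave a classical reduction to CLWE from the standard learning with errors problem. As is customary for CLWE, we allow real arithmetic and Gaussian sampling. We take the sequences $p,s,\mu,\epsilon$ to be computable in time polynomial in $n$.

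\begin{theorem}\label{thm:hard}
Assume \textup{(H)}, \eqref{eq:range} and $p\le n^{O(1)}$. Suppose that, for some fixed $\eta>0$,
\[
\mu\le n^{-\eta}\,\epsilon\sqrt{s/n}.
\]
Then no randomized polynomial-time procedure satisfies $\inf_{\cM}\P(\widehat\A=\A^\star)\ge2/3$ for all large $n$.
\end{theorem}

\begin{remark}
Both lower bounds hold even if $p=s$ and the procedure is told that one of two situations occurs. In the first, $\A^\star=\{1,\dots,s\}$ and the data follow a linear model with standard Gaussian predictors. In the second, $\A^\star=\{1,\dots,s-1\}$, the link is nearly linear, the error is additive and Gaussian, and the predictor density is within a factor $1\pm\epsilon/3$ of the standard Gaussian density.

In the second situation, the link and the conditional law of $X_s$ share a fast oscillation along the index. This makes $X_s$ look relevant. To discover the oscillation one must know the index more accurately than the linear trend allows, and we show that this requires solving CLWE.
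\end{remark}

Together the four theorems give \eqref{eq:main}. Substituting polynomial rates gives the following sample sizes for coefficients of comparable size.

\begin{corollary}\label{cor}
Fix $x>1$, $y\ge0$ and $\epsilon_0\in(0,1]$. Let $s=\lfloor n^{1/x}\rfloor$, $s\le p\le n^{O(1)}$, $\mu=1/(2\sqrt s)$ and $\epsilon=\epsilon_0s^{-y}$.
\begin{enumerate}
\item Uniformly consistent subset selection over $\cM$ is possible if $x>\min\{3/2,\,2-2y\}$ and impossible if $x<\min\{3/2,\,2-2y\}$.
\item It is possible in polynomial time if $x>2-2y$. Under \textup{(H)}, it is impossible in polynomial time if $x<2-2y$.
\end{enumerate}
\end{corollary}

\section{Conclusion and Discussion}\label{sec:disc}

The linearity condition has a computational role in addition to its statistical one. For coefficients of comparable size, a violation below $s^{-1/2}$ has no effect on the required sample size. A violation between $s^{-1/2}$ and $s^{-1/4}$ raises it equally for all procedures. Beyond $s^{-1/4}$ the statistical requirement stays at $s^{3/2}$, while the polynomial-time requirement continues to rise to $s^2$. This obstacle does not come from the number of subsets, so a better combinatorial search cannot remove it.

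Our results are theoretical, and several questions remain. The logarithmic factors are not sharp. The algorithms take $K$, $s$ and $\mu$ as inputs, and a version based on an information criterion would be more practical. Finally, Remark~\ref{rem:smooth} shows that a gap persists for links of any H\"older smoothness below two, but we do not determine the thresholds for such smoother classes.

\appendix
\section{Proofs of the Upper Bounds}\label{app:upper}

An event is \emph{likely} if it fails with probability at most $Ce^{-10L}$. Each proof intersects at most $C(np)^5$ likely events. We use two standard facts (Vershynin, 2018, Chapters 2 and 4). First, by Bernstein's inequality, an average of $N$ independent centered variables with $\psi_1$-norm at most $B$ exceeds $CB(\sqrt{x/N}+x/N)$ in absolute value with probability at most $2e^{-x}$. Second, let a sample second-moment matrix be computed from $N\ge sL$ observations. Then it is likely that all its principal submatrices of size at most $Cs$ are within $C\sqrt{sL/N}$ of those of $\Sigma$.

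\subsection{The matched score and the pilot}

\begin{lemma}\label{lem:slope}
Let $\|\beta\|=1$, $u\in\mathcal U$ and $\rho>0$, and let $\mathcal F$ be a $\sigma$-field. Suppose $\E\Var(\beta^\top X\mid\mathcal F)\ge\rho^2/K$, and $\|\beta^\top X-V\|_{L^4}\le C\rho$ for some $\mathcal F$-measurable $V$. Then
$\E\Cov\{\beta^\top X,u(\beta^\top X)\mid\mathcal F\}\ge c\rho^2$.
\end{lemma}

\begin{proof}
Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F$, and let $D=\beta^\top(X-X')$. Then $\E D^2\ge2\rho^2/K$ and $\|D\|_{L^4}\le C\rho$. Let $\Omega$ be the event that $|\beta^\top X|$ and $|\beta^\top X'|$ are both at most $R$. By Cauchy--Schwarz and (C1), $\E D^21_{\Omega^c}\le\rho^2/K$ for a large constant $R$. The expected covariance equals $\frac12\E D\{u(\beta^\top X)-u(\beta^\top X')\}$. The product inside is nonnegative, and on $\Omega$ it is at least $K^{-1}e^{-KR^2}D^2$.
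\end{proof}

Fix $a$ with $\|a\|\in\{0,1\}$ and $N$ with $L\le N\le n$. Let $B$ be the cell containing $a^\top X$, and put
\[
w_N=\sqrt{L/N},\quad\delta=\|a-b\|,\quad f_a=m(b^\top X)-\E\{m(b^\top X)\mid B\},\quad G=\E(Xf_a).
\]

\begin{lemma}\label{lem:pop}
We have $\|f_a\|_{L^2}+\|G\|\le C(\delta+w_N)$ and $|a^\top G|\le Cw_N(\delta+w_N)$. If $a^\top b\ge0$ and $\delta\ge w_N$, then $b^\top G\ge c\delta^2$.
\end{lemma}

\begin{proof}
Let $V$ be the midpoint of $B$ if $B$ is bounded, and zero otherwise. The bounded cells have length at most $w_N$, and the others have total probability at most $2e^{-16L}$. Hence $\|a^\top X-V\|_{L^4}\le Cw_N$ and $\|b^\top X-V\|_{L^4}\le C(\delta+w_N)$. The upper bounds follow from Cauchy--Schwarz together with
\[
\|f_a\|_{L^2}\le\|m(b^\top X)-m(V)\|_{L^2},\qquad a^\top G=\E(a^\top X-V)f_a.
\]
If $a^\top b\ge0$, the component of $b$ orthogonal to $a$ has squared length at least $\delta^2/2$. By (C2), $\E\Var(b^\top X\mid B)\ge\E\Var(b^\top X\mid a^\top X)\ge\delta^2/(2K)$. Apply Lemma~\ref{lem:slope} with $\rho=\delta/\sqrt2$.
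\end{proof}

\begin{lemma}\label{lem:score}
For each fixed $v$, it is likely that $|v^\top\{\widehat G_N(a)-G\}|\le Cw_N\|v\|$.
\end{lemma}

\begin{proof}
Let $\|v\|=1$. In each cell of positive probability, extend the control responses to an infinite independent sequence from the law of $Z$ in that cell. Every case then has its own control, with response $z_i'$ say. The vectors $x_i(z_i-z_i')$ are independent and identically distributed with mean $G$. Bernstein's inequality gives the claim for their average.

It remains to bound the contribution of the $U$ cases that were really unmatched. There are $J\le C\sqrt N$ cells. For a union $S$ of cells with probability $\pi$, let $N_S$ and $N_S'$ count its cases and controls. Then $U=\max_S(N_S-N_S')$, and
\[
\E2^{N_S-N_S'}=(1+\pi)^N(1-\pi/2)^{2N}\le1.
\]
Thus $\E2^U\le2^J$, and $U\le J+15L$ is likely. So are $\max_i|v^\top x_i|\le4K\sqrt L$ and $\sum_i(v^\top x_i)^2\le CN$. Bound up to $J$ unmatched terms by the maximum and the rest by Cauchy--Schwarz. Their sum is at most $C(J\sqrt L+\sqrt{LN})\le CNw_N$.
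\end{proof}

\begin{lemma}\label{lem:pilot}
The constants in Algorithm~\ref{alg:pilot} can be chosen so that, for $n\ge CsL$, $\|\widehat a-b\|\le C_\star\sigma$ with probability at least $1-Ce^{-8L}$.
\end{lemma}

\begin{proof}
Consider one step, from $a=a_t$ with $a^\top b\ge0$ and $N=N_t$. If $\delta/w_N$ exceeds a large constant, Lemma~\ref{lem:pop} gives $(b-a)^\top G\ge c\delta^2$ and $\|G\|\le C\delta$. Otherwise $\delta+\|G\|\le Cw_N$. So, for small constants $\tau$ and $c_0$,
\[
\|a+\tau G-b\|\le(1-c_0)\delta+Cw_N.
\]
By Lemma~\ref{lem:score} we may assume $\|\widehat G_N(a)-G\|_\infty\le Cw_N$.

Let $x=a+\tau\widehat G_N(a)$. Let $S$ be the set kept by $H_{\bar s}$, and let $I=S\cup\A^\star$. Each entry of $x$ on $\A^\star\setminus S$ is dominated by at least $\bar s-s$ entries on $S\setminus\A^\star$, where $b$ vanishes. Therefore
\[
\|H_{\bar s}(x)-b\|\le\|(x-b)_I\|+\|x_{\A^\star\setminus S}\|\le\big\{1+\sqrt{s/(\bar s-s)}\big\}\|(x-b)_I\|.
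\]
Choose $C_1$ so that the square root is at most $c_0$, and set $\varrho=1-c_0^2$. Then
\begin{equation}\label{eq:step}
\|H_{\bar s}(x)-b\|\le\varrho\delta+C\sqrt s\,w_N\le\varrho\delta+CC_0^{-1/2}\varrho^{t/2}.
\end{equation}
For $t=0$ and large $C_0$ the right side is below one. Hence $a_1^\top b>0$ and $\|a_1-b\|\le\sqrt2$.

For $t\ge1$, $a$ is an $\bar s$-sparse unit vector, so $\|H_{\bar s}(x)\|\ge a^\top x\ge1-C\sqrt s\,w_N$. Normalizing a vector of length at least one cannot increase its distance from $b$. If the length is below one, normalizing moves it by at most $C\sqrt s\,w_N$. So \eqref{eq:step} also bounds $\|a_{t+1}-b\|$, with a larger $C$.

For large $C_0$, induction gives $\|a_t-b\|\le\sqrt2\varrho^{(t-1)/2}$, which keeps $a_t^\top b\ge0$. The last index $t$ satisfies $\varrho^{-t}\ge cn/(sL)$ and $t\le C\log n$, and the claim follows.
\end{proof}

From now on we condition on a pilot with $\|\widehat a-b\|\le C_\star\sigma$.

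\subsection{Proof of Theorem~\ref{thm:poly}}

Put $\lambda_0=w+\epsilon\sigma$ and $s'=\bar s+2s$. Let $\|x\|_{(s')}$ be the largest Euclidean norm of at most $s'$ entries of $x$. We first choose $c_1$ small and then the constant in the theorem large. This makes $\lambda/\mu$, $\lambda_0/\lambda$ and $\sigma\sqrt L$ as small as needed.

We work on the event that the principal submatrices of size at most $2s'$ of $\bC,\bC_1,\dots,\bC_T$ are within $C\sigma\sqrt L$ of those of $\Sigma$. Their eigenvalues then lie in $[1/(2K),2K^2]$.

\begin{lemma}\label{lem:splice}
Let $\A_0\subseteq\cS$, $|\A_0|\le\bar s$ and $|\cS\setminus\A_0|\le s$. Suppose $q=\bC\theta^o+r^o+\zeta$, where
\begin{gather*}
\supp(\theta^o)\subseteq\cS,\qquad|\theta_i^o|\ge c\mu\ \text{ for }i\in\cS\setminus\A_0,\\
r^o_{\cS}=0,\qquad\|r^o\|_\infty\le C\lambda_0,\qquad\|\theta^o\|+\|\zeta\|_{(s')}\le C\sqrt s\,\lambda_0.
\end{gather*}
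Then $\widehat\theta=\mathrm{Splice}(q,\bC,\A_0,\lambda)$ has at most $s$ nonzero entries outside $\A_0$, each of size at least $c\lambda$, and $\|\widehat\theta-\theta^o\|\le4K\|\zeta\|_{(s')}$.
\end{lemma}

\begin{proof}
The quantity $l(\A)+\frac32\lambda^2|\A\setminus\A_0|$ starts at or below zero and falls by at least $\lambda^2/2$ with each move. For $|\A|\le s'$,
\[
l(\A)\ge-2K\|q_\A\|^2\ge-Cs\lambda_0^2\ge-s\lambda^2.
\]
By induction $|\A\setminus\A_0|\le s$ throughout, and there are at most $2s$ moves. So no move is available at the final set $\A$.

Let $\widehat r=q-\bC\widehat\theta$, which vanishes on $\A$. Adding $i$ would lower $l$ by $\widehat r_i^2$ divided by a Schur complement. Deleting $i$ would raise $l$ by $\widehat\theta_i^2$ times a Schur complement. These complements lie in $[1/(2K),2K^2]$. Hence $\|\widehat r\|_\infty\le C\lambda$, and $|\widehat\theta_i|\ge c\lambda$ on $\A\setminus\A_0$.

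The vector $\Delta=\widehat\theta-\theta^o$ is $s'$-sparse. Its entries have size at least $c\lambda$ on $\A\setminus\cS$ and at least $c\mu$ on $\cS\setminus\A$. Thus
\begin{align*}
\frac{\|\Delta\|^2}{2K}\le\Delta^\top(r^o-\widehat r+\zeta)
&\le C\lambda_0\|\Delta_{\A\setminus\cS}\|_1+C\lambda\|\Delta_{\cS\setminus\A}\|_1+\|\Delta\|\,\|\zeta\|_{(s')}\\
&\le C\Big(\frac{\lambda_0}\lambda+\frac\lambda\mu\Big)\|\Delta\|^2+\|\Delta\|\,\|\zeta\|_{(s')}.
\end{align*}
By our choice of constants, the coefficient of $\|\Delta\|^2$ on the right is at most $1/(4K)$.
\end{proof}

Every $j$ with $|\widehat a_j|>C_\star\sigma$ is relevant. Fix any other $j$. The corresponding $a$ has $\delta\le4C_\star\sigma$, so $a^\top b\ge0$. Put $\A_0=\supp(a)$, $\cS=\A_0\cup\A^\star$ and $q=\widehat G_N(a)$. Since $j\notin\A_0$, $j$ is relevant exactly when $j\in\cS$.

\emph{Step 1: the population target.} Let $\theta^\top X$ be the $L^2$ projection of $f_a$ on the span of $a^\top X$ and $b^\top X$. Put $r=G-\Sigma\theta=\E X(f_a-\theta^\top X)$. The residual $f_a-\theta^\top X$ is a function of $(a^\top X,b^\top X)$ and is orthogonal to both. So \eqref{eq:NL} and Lemma~\ref{lem:pop} give
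\[
\|r\|\le K\epsilon\|f_a\|_{L^2}\le C\epsilon\sigma,\qquad\|\theta\|\le C\sigma.
\]
Suppose $\cS\ne\A_0$, so that $\delta\ge\mu$. Let $b_\circ=b-(a^\top\Sigma b/a^\top\Sigma a)a$, for which $b_\circ^\top\Sigma b_\circ\le K^2\delta^2$. Then $\theta=\kappa b_\circ+\kappa'a$, where by Lemma~\ref{lem:pop}
\[
\kappa=\frac{b_\circ^\top G}{b_\circ^\top\Sigma b_\circ}\ge\frac{c\delta^2-Cw\delta}{K^2\delta^2}\ge c.
\]
Hence $|\theta_i|=\kappa|b_i|\ge c\mu$ on $\cS\setminus\A_0$.

\emph{Step 2: an oracle sequence.} Let $\mathbf P$ be $(\bC_{\cS,\cS})^{-1}$ padded with zeros. Define $\theta_0^o=\theta$ and
\[
q_t^o=q+(\bC-\bC_t)\theta_{t-1}^o,\qquad\theta_t^o=\mathbf Pq_t^o,\qquad r_t^o=q_t^o-\bC\theta_t^o.
\]
Then $r_t^o$ vanishes on $\cS$. By Lemmas~\ref{lem:pop} and~\ref{lem:score} we may assume $\|q_\cS\|\le C\sigma$. So $\|\theta_t^o\|\le C\sigma+\frac12\|\theta_{t-1}^o\|$, and $\|\theta_t^o\|\le C\sigma$ for all $t$.

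Write $E_t=\theta_t^o-\theta$ and $\nu_t=(q-G)+r+(\Sigma-\bC_t)\theta_{t-1}^o$. Direct substitution gives
\[
E_t=\mathbf P\{\nu_t+(\bC-\Sigma)E_{t-1}\},\qquad r_t^o=\nu_t+(\bC-\Sigma)E_{t-1}-\bC E_t,\qquad E_0=0.
\]
The map $\mathbf P(\bC-\Sigma)$ has norm at most $1/2$ on vectors supported on $\cS$. So every entry of $E_t$ or $r_t^o$ has the form $\sum_{k\le t}v_k^\top\nu_k$, where $\|v_k\|\le C2^{k-t}$ and $v_k$ depends on the data only through the pilot and $\bC$.

Apply Lemma~\ref{lem:score} to $q-G$, and Bernstein's inequality to $\bC_k$ conditionally on $\bC,q,\bC_1,\dots,\bC_{k-1}$. Outside an event of probability $Ce^{-10L}$,
\[
|v_k^\top\nu_k|\le C\|v_k\|\big(w+\epsilon\sigma+\|\theta_{k-1}^o\|\,w\sqrt L\big)\le C\|v_k\|\lambda_0.
\]
A union bound gives $\|E_t\|_\infty+\|r_t^o\|_\infty\le C\lambda_0$ for all $t\le T$. In particular, the entries of $\theta_t^o$ on $\cS\setminus\A_0$ have size at least $c\mu$.

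\emph{Step 3: the algorithm follows the oracle.} The input in round $t$ is $\bC\theta_t^o+r_t^o+\zeta_t$, with $\zeta_t=(\bC-\bC_t)(\widehat\theta_{t-1}-\theta_{t-1}^o)$. By induction, Lemma~\ref{lem:splice} applies in every round and gives
\[
\|\widehat\theta_t-\theta_t^o\|\le C\sigma\sqrt L\,\|\widehat\theta_{t-1}-\theta_{t-1}^o\|\le2^{-t}\|\theta\|.
\]
At $t=T$ this is at most $C\sigma/n\le Cw$. If $j\in\cS$, entry $j$ of $\theta_T^o$ has size at least $c\mu$, so $j$ is selected. If $j\notin\cS$, entry $j$ of $\widehat\theta_T$ has size at most $Cw<c\lambda$, so it is zero.

Finally, the algorithm computes $O(p+\log n)$ scores and makes at most $3spT$ moves. Each move needs at most $p$ linear systems of size $O(s)$. \qed

\subsection{Proof of Theorem~\ref{thm:bal}}

Fix $j$, and let $\omega^\star=X_j-\E(X_j\mid X_{-j})$. Its $\psi_2$-norm is at most $2K$. If $\beta_j=0$, then $\E\omega^\star u(\beta^\top X)=0$. Otherwise Lemma~\ref{lem:slope}, with $\rho=|\beta_j|$ and $V=\beta_{-j}^\top X_{-j}$, gives
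\begin{equation}\label{eq:instr}
\beta_j\E\omega^\star u(\beta^\top X)=\E\Cov\{\beta^\top X,u(\beta^\top X)\mid X_{-j}\}\ge4c_2\beta_j^2.
\end{equation}
This defines $c_2$. Write $\E_N$ for the batch average. We claim that it is likely that
\begin{equation}\label{eq:unif}
\E_N\omega^{\star2}\le C,\qquad\sup_{u\in\mathcal U,\,\beta\in\mathcal B}|(\E_N-\E)\,\omega^\star u(\beta^\top X)|\le C(w+\sigma^2).
\end{equation}

The first bound is Bernstein's inequality. It is also likely that all $|\widehat a^\top x_i|$ and $\|x_i\|_\infty$ are at most $4K\sqrt L$. Since $\|\beta-\widehat a\|_1\le C\sqrt s\sigma$ on $\mathcal B$, all $|\beta^\top x_i|$ are then at most $R=4K\sqrt L(1+C\sqrt s\sigma)$.

Cover $[-R,R]$ by a grid of mesh $w$ with $J\le C(\sqrt n+sL)$ points. Given $u$, round its grid values down to multiples of $w$, interpolate linearly and extend by constants. The result $\bar u$ is nondecreasing, $(K+1)$-Lipschitz, bounded by $2$, and within $Cw$ of $u$ on $[-R,R]$. There are at most $(C/w)(K+2)^J$ such functions. Also replace $\beta$ by a point $\bar\beta$ in a $1/n$-net of $\mathcal B$ for the $\ell_1$-norm, which has at most $e^{CsL}$ points. These replacements change both averages in the supremum by at most $Cw$. For the population average we use $\P(|\beta^\top X|>R)\le2e^{-16L}$.

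Now split
\[
\omega^\star\bar u(\bar\beta^\top X)=\omega^\star\{\bar u(\bar\beta^\top X)-\bar u(\widehat a^\top X)\}+\omega^\star\bar u(\widehat a^\top X).
\]
The first term has $\psi_1$-norm at most $C\sigma$. By Bernstein's inequality and a union bound over $(\bar u,\bar\beta)$, its deviation is at most
\[
C\sigma\sqrt{(\sqrt n+sL)/n}\le C(\sigma n^{-1/4}+\sigma^2)\le C(w+\sigma^2).
\]
In the second term, $\bar u$ is a linear combination of the constant $1$ and the ramps that rise from $0$ to $1$ across one grid interval. By monotonicity the coefficients have bounded $\ell_1$-norm. A union bound over these $J$ functions gives deviation at most $Cw$. This proves \eqref{eq:unif}.

By \eqref{eq:instr}, \eqref{eq:unif} and the assumption on $\mu$, the values of $\omega^\star$ on the batch are feasible in Algorithm~\ref{alg:bal}. The feasible set is closed and convex, so the least-norm solution exists and has $\|\omega\|^2\le CN$. It depends on the batch only through the $x_i$. Conditionally on them, Hoeffding's inequality makes it likely that
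\[
\Big|\frac1N\sum_i\omega_i\{z_i-m(b^\top x_i)\}\Big|\le Cw<\lambda.
\]
Since $(m,b)\in\mathcal U\times\mathcal B$, the constraints imply that $j$ is classified correctly. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Two families of models}

We perturb the regression function and the design together, a device used in semiparametric lower bounds by Robins et al.\ (2009). Put $d=s-1$, $W=(X_1,\dots,X_d)^\top$ and $M=2\sqrt{\log n}$. Let $\psi(t)$ be $t$ clipped to $[-M,M]$. In both theorems $d\to\infty$. We will choose $\alpha$, $h$ and $\Lambda$ so that
\begin{equation}\label{eq:par}
0<\alpha\le\frac\epsilon{3M},\qquad\gamma:=\frac{4\mu}\alpha\le\frac h2,\qquad\Lambda\ge1,\qquad\varsigma^2:=\frac{2h^2\Lambda}d=o(1/n).
\end{equation}
In particular $h\to0$. Let $e\sim N(0,1)$, and let $U$ be uniform on $[0,2\pi)$, independent of each other and of $X$. For $\beta\in\R^d$ define two models:
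\begin{align*}
P_\beta:\quad&X\text{ has density }1+\alpha\psi(X_s)\sin(\beta^\top W/h)\text{ relative to }N(0,I_p),\\
&Y=\beta^\top W+\gamma\sin(\beta^\top W/h)+e;\\
Q_\beta:\quad&X\sim N(0,I_p),\qquad Y=\beta^\top W+2\mu X_s+\gamma\sin U+e.
\end{align*}
The predictor $X_s$ is irrelevant under $P_\beta$ and relevant under $Q_\beta$.

\begin{lemma}\label{lem:member}
If $\max_j|\sqrt d\beta_j-1|\le1/4$ and $n$ is large, then $P_\beta,Q_\beta\in\cM$.
\end{lemma}

\begin{proof}
Each design is symmetric under $X\mapsto-X$, and its density relative to $N(0,I_p)$ is within $\epsilon/3$ of one. The upper bound on this ratio gives (C1). The lower bound gives (C2), because an expected conditional variance is a minimum of mean squared errors.

For (C4), let $v_\perp$ be the component of $v$ orthogonal to $a$ and $a'$. Under $N(0,I_p)$, $v_\perp^\top X$ is centered and independent of $(a^\top X,a'^\top X)$. Bayes' formula therefore gives
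\[
|\E(v_\perp^\top X\mid a^\top X,a'^\top X)|\le\frac{(\epsilon/3)\|v\|}{2/3}\le\epsilon\sqrt{2/3}\,\|v\|\le\epsilon\|v^\top X\|_{L^2}.
\]
The unnormalized indices $\beta$ and $(\beta,2\mu)$ have length in $[3/4,3/2]$. Since $\mu\le1/(2\sqrt s)$, this gives (C5).

In both models $Y=g_0(b^\top X)+e'$, where $g_0(0)=0$ and $g_0$ has slope in $[3/8,2]$. So $m=2F\circ g_0-1$, where $F$ is the distribution function of $\widetilde Y-e'$. This variable is $N(0,2)$ plus an independent variable with bounded second moment. Hence $ce^{-Cx^2}\le F'(x)\le1$ with absolute constants, which gives (C3).
\end{proof}

For a phase $\vartheta$, let $f_\vartheta$ be the joint density of two independent variables
\[
X_s\sim\phi(t)\{1+\alpha\psi(t)\sin\vartheta\},\qquad V\sim N(\gamma\sin\vartheta,1/2).
\]
Take the other predictors standard normal, and put $Y=\beta^\top W+V+N(0,1/2)$. The choice $\vartheta=\beta^\top W/h$ gives $P_\beta$. Let $\widetilde Q_\beta$ be the law obtained when $\vartheta$ is instead uniform and independent of the other predictors.

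\begin{lemma}\label{lem:hell}
The total variation distance between $\widetilde Q_\beta^n$ and $Q_\beta^n$ tends to zero, uniformly in $\beta$.
\end{lemma}

\begin{proof}
Under both laws $X\sim N(0,I_p)$. Let $S=\sin U$. Given $X$ with $X_s=t$ and $|t|\le M$, the densities of $Y-\beta^\top W$ are
\[
\widetilde q(y)=\E(1+\alpha tS)\phi(y-\gamma S),\qquad q(y)=\E\phi(y-\gamma S-\alpha\gamma t/2),
\]
because $2\mu=\alpha\gamma/2$. The Hermite expansion $\phi(y-x)=\phi(y)\sum_lx^l\mathrm{He}_l(y)/l!$ gives
\[
\int\frac{(\widetilde q-q)^2}\phi=\sum_{l\ge0}\frac{\gamma^{2l}D_l^2}{l!},\qquad D_l=\E(1+\alpha tS)S^l-\E(S+\alpha t/2)^l.
\]
Since $\E S=0$ and $\E S^2=1/2$, we have $D_0=D_1=0$. Also $|D_l|\le3^l\alpha|t|$. The sum is therefore at most $C\alpha^2\gamma^4t^2\le C\mu^2\gamma^2t^2$.

By Jensen's inequality, $\widetilde q\ge\frac23e^{-\gamma^2/2}\phi$. So the squared Hellinger distance between $\widetilde Q_\beta$ and $Q_\beta$ is at most $C\mu^2\gamma^2+2\P(|X_s|>M)\le Ch^2/s+4n^{-2}$. This is $o(1/n)$ by \eqref{eq:par}.
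\end{proof}

\subsection{Simulating the responses}

Let $\xi,\xi'$ be independent $N(0,\Lambda I_d/d)$ vectors. Put $\beta_0=d^{-1/2}(1,\dots,1)^\top$ and
\[
\beta=\beta_0+h(\xi+\xi').
\]
The entries of $\beta-\beta_0$ have variance $\varsigma^2=o\{1/(d\log d)\}$. So Lemma~\ref{lem:member} applies with probability tending to one.

Consider two experiments. Both reveal $\xi'$, independent vectors $W_1,\dots,W_n\sim N(0,I_d)$, and conditionally independent pairs $(X_{is},V_i)\sim f_{\vartheta_i}$. Both hide $\xi$. In $\mathcal E_0$ the phases are $\vartheta_i=\beta^\top W_i/h$. In $\mathcal E_1$ they are independent and uniform.

The main difficulty is to generate the linear part $\beta^\top W_i$ of the responses without knowing $\xi$. We absorb the unknown part into the noise. Related Gaussian decompositions are used to handle leaked information about lattice secrets (Brakerski and D\"ottling, 2020; Kim et al., 2023).

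\begin{lemma}\label{lem:sim}
A procedure with $\inf_\cM\P(\widehat\A=\A^\star)\ge\pi_0$ yields a test between $\mathcal E_0$ and $\mathcal E_1$ with advantage at least $2\pi_0-1-o(1)$. The additional running time is polynomial in $n$ and $p$.
\end{lemma}

\begin{proof}
Let $\bW$ have rows $W_i^\top$. With probability tending to one $\|\bW\|\le3\sqrt n$, and then $\frac12I_n-\varsigma^2\bW\bW^\top$ is positive definite for large $n$. Draw a centered Gaussian vector $\mathbf e$ with this covariance, and set
\[
\mathbf y=\bW(\beta_0+2h\xi')+\mathbf V+\mathbf e
=\bW\beta+\mathbf V+\{h\bW(\xi'-\xi)+\mathbf e\}.
\]
The first expression uses only revealed quantities. The vector $h(\xi'-\xi)$ is $N(0,\varsigma^2I_d)$ and is independent of $\xi+\xi'$. It is therefore independent of $\beta$, $\bW$ and the pairs $(X_{is},V_i)$. Conditionally on these, the term in braces is exactly $N(0,I_n/2)$.

Append $p-s$ independent standard normal predictors. Up to $o(1)$ in total variation, the resulting sample has law $\E_\beta P_\beta^n$ under $\mathcal E_0$. Under $\mathcal E_1$ it has law $\E_\beta\widetilde Q_\beta^n$, which Lemma~\ref{lem:hell} lets us replace by $\E_\beta Q_\beta^n$. Run the procedure and report whether $s\in\widehat\A$.
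\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}

Take $\alpha=\min\{\epsilon,\sqrt{s/n}\}/(3M)$, $h=2\gamma$ and $\Lambda=16\log n$. Then $h^2=o\{s/(n\log n)\}$, so \eqref{eq:par} holds. Moreover $\kappa:=\alpha^2+\gamma^2=o(d/n)$. By Lemma~\ref{lem:sim}, it suffices to show that $\chi^2(\mathcal E_0\,\|\,\mathcal E_1)\to0$ conditionally on $\xi'$, uniformly in $\xi'$.

Let $\bar f$ be the average of $f_\vartheta$ over a period, and put
\[
\mathcal K(\vartheta,\widetilde\vartheta)=\int\frac{(f_\vartheta-\bar f)(f_{\widetilde\vartheta}-\bar f)}{\bar f}.
\]
This kernel averages to zero in each argument. Jensen's inequality gives $\bar f\ge cf_0$, and
\[
\int(f_\vartheta-f_0)^2/f_0\le(1+\alpha^2)e^{2\gamma^2}-1\le C\kappa.
\]
By convexity the same bound holds with $\bar f$ in place of $f_\vartheta$. Hence $|\mathcal K|\le C\kappa$.

Let $\widetilde\beta=\beta_0+h(\widetilde\xi+\xi')$, where $\widetilde\xi$ is an independent copy of $\xi$. Then
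\[
1+\chi^2=\E_{\xi,\widetilde\xi}\big\{1+\E_W\mathcal K(\beta^\top W/h,\widetilde\beta^\top W/h)\big\}^n.
\]
Given the first phase, the second is normal with variance $D^2=\|\Pi\widetilde\beta\|^2/h^2$, where $\Pi$ projects onto $\beta^\perp$. By its Fourier series, this normal law modulo $2\pi$ is within $Ce^{-D^2/2}$ of uniform in total variation. Thus $|\E_W\mathcal K|\le C\kappa e^{-D^2/2}$.

Given $\xi$ and $\xi'$, the variable $dD^2/\Lambda$ is noncentral chi-squared with $d-1$ degrees of freedom. It dominates the central one stochastically, so $\P(D^2\le\Lambda/4)\le e^{-cd}$. Since $e^{-\Lambda/8}=n^{-2}$ and $n\kappa=o(d)$,
\[
1+\chi^2\le\exp(C\kappa/n)+\exp(Cn\kappa-cd)\to1.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose such a procedure exists. Given a large CLWE dimension $k$, set $n=\lceil k^{2/\eta}\rceil$ and $A=4/\eta$. The bounds on $\mu$ imply $s\ge n^{2\eta}\ge k^4$, so $d>k$. Take $\alpha=\epsilon/(3M)$, $h=2\gamma$ and $\Lambda=4k^2$. Then
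\[
h\le48\,n^{-\eta}\sqrt{s\log n/n},\qquad n\varsigma^2\le Cn^{-2\eta}k^2\log n\le Cn^{-\eta}\log n\to0.
\]
So \eqref{eq:par} holds. We convert $n$ CLWE samples into one of the two experiments.

First we enlarge the dimension and make the secret Gaussian. Draw $\rho$ with the law of the length of an $N(0,\Lambda I_d/d)$ vector. With probability tending to one, $\rho\ge k$. Append $d-k$ independent standard normal entries to each $W_i^\circ$, and add $\sqrt{\rho^2-k^2}$ times the first new entry to $\varphi_i$. Apply one uniformly random orthogonal matrix $O$ to the enlarged vectors, and call the results $W_i$. In the first CLWE case we now have
\[
\varphi_i=\xi^\top W_i+N(0,k^{-2A})\pmod{2\pi},\qquad\xi=O\big(\zeta^\top,\sqrt{\rho^2-k^2},0,\dots,0\big)^\top.
\]
The vector $\xi$ has length $\rho$ and uniform direction, and it is independent of the $W_i$. Up to $o(1)$ in total variation its law is $N(0,\Lambda I_d/d)$. In the second case the $\varphi_i$ remain independent and uniform.

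Next draw $\xi'$, set $\vartheta_i=\varphi_i+(\beta_0/h+\xi')^\top W_i$, and sample $(X_{is},V_i)\sim f_{\vartheta_i}$. To sample $X_{is}$, draw $t\sim N(0,1)$, keep it with probability $\{1+\alpha\psi(t)\sin\vartheta_i\}/2$, and otherwise return $-t$.

In the second case this is $\mathcal E_1$. In the first case $\vartheta_i=\beta^\top W_i/h+N(0,k^{-2A})$ modulo $2\pi$. The total variation distance between $f_\vartheta$ and $f_{\vartheta'}$ is at most $C|\vartheta-\vartheta'|$. Removing the phase noise therefore costs at most $Cnk^{-A}=O(1/n)$, and the output is within $o(1)$ of $\mathcal E_0$.

Lemma~\ref{lem:sim} now gives a CLWE test with advantage $1/3-o(1)$. Its running time is polynomial in $k$, because $n$ and $p$ are. This contradicts (H). \qed

\begin{remark}\label{rem:smooth}
Fix $\varkappa\ge1$ and take $h=(2\gamma)^{1/\varkappa}$ instead. The perturbation $\gamma\sin(\cdot/h)$ of the linear link then has bounded H\"older norm of order $\varkappa$. The same proof, with $\eta/\varkappa$ in place of $\eta$, gives hardness for $\mu\le n^{-\eta}\epsilon(s/n)^{\varkappa/2}$. In Corollary~\ref{cor} with $y=0$ this is the range $x<1+1/\varkappa$, which extends beyond $3/2$ whenever $\varkappa<2$.
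\end{remark}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Brakerski, Z. and N. D\"ottling (2020). Hardness of LWE on general entropic distributions. \emph{EUROCRYPT}.
\item Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021). Continuous LWE. \emph{STOC}.
\item Dai, R., H. Song, R. F. Barber, and G. Raskutti (2022). Convergence guarantee for the sparse monotone single index model. \emph{Electronic Journal of Statistics 16}.
\item Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Eaton, M. L. (1986). A characterization of spherical distributions. \emph{Journal of Multivariate Analysis 20}.
\item Gao, M. and B. Aragam (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\item Gupte, A., N. Vafa, and V. Vaikuntanathan (2022). Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}.
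\item Hall, P. and K.-C. Li (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Annals of Statistics 21}.
\item Han, F., H. Ji, Z. Ji, and H. Wang (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. \emph{Electronic Journal of Statistics 11}.
\item Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Annals of Statistics 49}.
\item Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.
\item Kakade, S. M., V. Kanade, O. Shamir, and A. Kalai (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.
\item Kim, D., D. Lee, J. Seo, and Y. Song (2023). Toward practical lattice-based proof of knowledge from Hint-MLWE. \emph{CRYPTO}.
\item Li, K.-C. and N. Duan (1989). Regression analysis under link violation. \emph{Annals of Statistics 17}.
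\item Neykov, M., J. S. Liu, and T. Cai (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{Journal of Machine Learning Research 17}.
\item Radchenko, P. (2015). High dimensional single index models. \emph{Journal of Multivariate Analysis 139}.
\item Rejchel, W. and M. Bogdan (2020). Rank-based Lasso: efficient methods for high-dimensional robust model selection. \emph{Journal of Machine Learning Research 21}.
\item Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics 3}.
\item Song, M. J., I. Zadik, and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}.
\item Tang, B., J. Zhu, J. Zhu, X. Wang, and H. Zhang (2023). A consistent and scalable algorithm for best subset selection in single index models. arXiv:2309.06230.
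\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Transactions on Information Theory 55}.
\item Wang, T. and L. Zhu (2015). A distribution-based LASSO for a general single-index model. \emph{Science China Mathematics 58}.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Economics Letters 57}.
\item Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Transactions on Information Theory 57}.
\item Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
\item Zhu, J., C. Wen, J. Zhu, H. Zhang, and X. Wang (2020). A polynomial algorithm for best-subset selection problem. \emph{Proceedings of the National Academy of Sciences 117}.
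\end{list}

\end{document}
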